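# Minimax with Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) who must discover her actions before using them will often end up without some of them. We determine what she can still guarantee in a symmetric zero-sum game against a better-equipped opponent. Suppose that she discovers each action with probability $p$, while the opponent has them all. Whatever the size of the game, $O(\log(1/p))$ preprogrammed actions then let her learn to win at a rate close to $p/(1+\sqrt p)$. Both the rate and the order of the number of actions are optimal. We also consider infinite games in which both players keep discovering actions. If the opponent is faster by any constant factor, then almost surely the DM's guarantee has limit superior at least $1/3$, and $1/3$ cannot be improved. The opponent's lead after $n$ discoveries must reach $\exp(\Theta(\sqrt{\log\log n}))$ before he can keep her down permanently.

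## 1 INTRODUCTION

Standard models of decision making hand the decision maker (DM) a list of her actions. In practice she often has to find them: a robot has to find its gaits, and a chess player her openings. Halpern, Rong, and Saxena [12] (HRS from now on) model this by *MDPs with unawareness* (MDPUs), in which a special *explore* action reveals new actions with some probability. Under mild assumptions, they show that near-optimal play can be learned exactly when the discovery probabilities have a divergent sum. They close by asking what a DM should do when this is out of reach, and point to learning on a budget.

We study that question when the DM has an opponent. The Rmax algorithm [3], on which HRS build, was designed for zero-sum games, and it is there that a missing action hurts most. An opponent will search for whatever the DM cannot answer. In rock-paper-scissors, a DM who knows only rock loses every round. A larger game gives the opponent more to search through, so we might expect that in a sufficiently large game a DM who misses half the actions has no guarantee at all.

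This turns out to be false, and we can say exactly what the guarantee is. Consider a symmetric game, so that optimal play wins with probability $1/2$. Suppose that the DM discovers each action independently with probability $p$, and that the opponent is aware of everything. Define
$$\varphi(p)=\frac{p}{1+\sqrt p}.$$
We show that every such game has a set of $O(\epsilon^{-2}\log(1/(p\epsilon\delta)))$ actions such that a DM who starts with them can, with probability $1-\delta$, learn to win at rate $(1-\epsilon)\varphi(p)$. No number of preprogrammed actions that is independent of the game gives a higher rate than $\varphi(p)$, and $\Omega(\log(1/p))$ of them are needed for any positive rate. The result follows from a minimax theorem for arbitrary zero-sum games: one of the two players always has such a set.

When there are infinitely many potential actions, nobody becomes fully aware, and the game is a race. Suppose that both players sample actions from the same distribution, but the opponent does so a million times faster. The first result suggests that the DM can count on winning only about one round in a million. In fact, with probability 1, she reaches positions that guarantee her $1/3-\epsilon$ infinitely often. This holds in every symmetric game and for every constant ratio of speeds, and no number above $1/3$ has this property. It even holds if the ratio after $n$ discoveries is $\exp(c\sqrt{\ln\ln n})$ for small $c$. For large $c$, there are games where her guarantee eventually stays below $\epsilon$.

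Both results rest on one observation. To exploit the DM's blind spots, the opponent must select an action tailored to her random set. Tailoring to one family of actions requires an exponentially larger family to select from, so two families cannot both be tailored to each other. The function $\varphi$ is the value of the resulting optimization problem when any number of scales is available. In a race, luck takes care of the smallest families, and only three scales fit below $n$. That is where $1/3$ comes from.

MDPUs have been extended to continuous control [15] and factored state spaces [13], and budgeted learning is well studied for bandits [10]; none of this work has an adversary. Work on games with unawareness [11, 17] concerns solution concepts and the convergence of discovery processes. The closest quantitative result is due to Althöfer [1] and to Lipton and Young [14]: in a game with $N$ actions, $O(\epsilon^{-2}\log N)$ well-chosen ones suffice for $\epsilon$-optimal play. Erdős's tournaments [8] show that the dependence on $N$ is needed even for a positive payoff. Our first theorem shows that random discovery replaces $\log N$ by $\log(1/p)$, and gives the exact price in payoff. Size-independent bounds are known when deviations must be spread over many actions [7], and optimal strategies have been studied for random payoffs [4]. Here the opponent is unrestricted and the payoffs are arbitrary. The obstacle to mutual tailoring is reminiscent of Levine's hat puzzle [5], although we use no results about it.

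Section 2 collects the tools that we need, and Section 3 gives the model. Section 4 contains the impossibility results. In Section 5 we prove the matching guarantees. Section 6 discusses what remains open.

## 2 PRELIMINARIES

**Zero-sum games:** A finite game has disjoint action sets $A_1$ and $A_2$. If $a$ and $b$ belong to different players, then $u(a,b)\in[0,1]$ is the payoff of the player using $a$, and $u(a,b)+u(b,a)=1$. We think of $u$ as a probability of winning, and extend it linearly to mixed strategies. The game is *symmetric* if $A_1$ and $A_2$ are copies of one set $A$, and $u(a,b)$ does not depend on which player uses $a$.

If the players are aware of finite sets $W$ and $Y$, the *guarantee* of the first is
$$\mathrm{val}(W,Y)=\max_{x\in\Delta(W)}\ \min_{b\in Y}u(x,b),$$
where $\Delta(W)$ is the set of distributions on $W$ and $\mathrm{val}(\emptyset,Y)=0$. We write $\mathrm{val}(W)$ when $Y$ contains all the other player's actions. By the minimax theorem, some $y\in\Delta(Y)$ has $u(a,y)\le\mathrm{val}(W,Y)$ for all $a\in W$. We fix one such $y$ and call it the *reply* to $W$.

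**No-regret learning:** For every finite $W$, there is a bandit algorithm that sees only its own payoffs and whose average regret against the best action in $W$ almost surely has limit superior at most 0, against any opponent ([2]; see also [6, Chapter 6]). Its long-run average payoff is therefore at least $\mathrm{val}(W,Y)$. An opponent who runs the same algorithm on $Y$ holds the DM to $\mathrm{val}(W,Y)$. Thus the guarantee is exactly what she can be sure of learning to achieve, even if neither player initially knows $u$ or the other's awareness.

**Selection bias:** We need to bound how much a random sum can be distorted by conditioning. The following is a standard exponential-moment argument; compare Russo and Zou [16].

**Lemma 2.1:** *Let $\xi_1,\dots,\xi_N$ be independent $0/1$ variables with means $p_j>0$. Let $c_j\ge0$, with $c_j/p_j\le\beta$ whenever $p_j<1$. Put $S_t=\sum_{j\le t}c_j\xi_j/p_j$ and $s_t=\sum_{j\le t}c_j$. For every event $G$ of positive probability, every random index $\tau\in\{0,\dots,N\}$, and every $\lambda\in(0,1]$,*
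$$\big|E[S_\tau-s_\tau\mid G]\big|\le\lambda E[s_\tau\mid G]+\frac\beta\lambda\Big(1+\ln\frac1{\Pr(G)}\Big).$$

**Proof:** The variable $U_j=c_j(\xi_j/p_j-1)$ has mean 0, $|U_j|\le\beta$, and $E[U_j^2]\le\beta c_j$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $E[e^{\pm\lambda U_j/\beta}]\le e^{\lambda^2c_j/\beta}$. Fix a sign and let $M_t=\pm(S_t-s_t)-\lambda s_t$. Then $e^{\lambda M_t/\beta}$ is a nonnegative supermartingale starting at 1. By the maximal inequality,
$$\Pr(\max_tM_t\ge r\mid G)\le\min\{1,\ e^{-\lambda r/\beta}/\Pr(G)\}.$$
Integrating over $r\ge0$ gives the claim. ∎

We take $\tau=N$ unless we say otherwise.

## 3 GAMES WITH UNAWARENESS

The impossibility result of HRS already holds for MDPUs with one state. We add an opponent to that case.

**Definition 3.1:** A *game with unawareness* is a tuple $(A,u,A_0,a_0,d)$, where

- $(A,u)$ is a finite symmetric game, played repeatedly against an opponent who is aware of all of $A$;
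- $A_0\subseteq A$ is the set of actions preprogrammed into the DM;
- $a_0\notin A$ is the explore action, which pays her 0;
- $d(t)$ is the probability that the $t$th play of $a_0$ reveals a given hidden action, independently for each hidden action.

With a single hidden action, $d(t)$ is the discovery probability $D(1,t)$ of HRS. A budget of $B$ explorations is modeled by taking $d(t)=0$ for $t>B$. Call a subset *$p$-random* if it includes each element independently with probability $p$. The DM can eventually become aware of exactly $A_0\cup X$, where $X$ is $p$-random and
$$p=1-\prod_{t\ge1}(1-d(t)).$$
If $d(t)<1$ for all $t$, then $p<1$ precisely when $\sum_td(t)<\infty$. This is the case in which HRS show that near-optimal play cannot be learned.

As in an MDPU, only exploration reveals actions. Being beaten by a maneuver does not teach the DM to perform it. (If it did, she could break even by imitation [9].) Unlike HRS, we give each action its own chance of being revealed, rather than revealing actions one at a time. Our positive result covers their convention too, provided that each discovery is uniform among the hidden actions. Indeed, by a Chernoff bound, a uniform set of $n$ out of $N$ actions can be coupled to contain a $((1-\epsilon)n/N)$-random set, except with probability $e^{-\epsilon^2n/2}$.

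HRS also have in mind a huge space $A^*$ of potential actions that is explored by random tests. Our second definition lets both players explore such a space.

**Definition 3.2:** A *race* is a tuple $(A^*,\rho,u,m)$, where $(A^*,\rho)$ is a probability space, $u:A^*\times A^*\to[0,1]$ is measurable with $u(a,b)+u(b,a)=1$, and $m$ is a nondecreasing function on the positive integers. The DM discovers $a_1,a_2,\dots$ and the opponent discovers $b_1,b_2,\dots$, all drawn independently from $\rho$. While she has $n$ actions, he has $m(n)\ge1$. His *lead* is $m(n)/n$. We write
$$V(n,m')=\mathrm{val}(\{a_1,\dots,a_n\},\{b_1,\dots,b_{m'}\}),\qquad V_n=V(n,m(n)).$$

If $T$ rounds pass between the DM's $n$th and $(n+1)$st discoveries, the Exp3 algorithm [2] earns her an expected average of at least $V_n-O(\sqrt{n\log n/T})$ in those rounds. We therefore state our results on races in terms of $V_n$.

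## 4 IMPOSSIBILITY RESULTS

We begin with an example showing that some preprogramming is necessary.

**Example 4.1:** For $k\ge6$, there is a tournament on $N=4^k$ actions in which every set of $k$ actions is beaten by a single action. As Erdős [8] observed, a random tournament fails to have this property with probability at most $\binom Nk(1-2^{-k})^{N-k}$, which is less than 1. In the corresponding game, $\mathrm{val}(W)=0$ whenever $|W|\le k$.

For small $p$, take $k=\lfloor\frac14\log_2(1/p)\rfloor$, so that $pN\le\sqrt p$. If $|A_0|\le k$, then $\mathrm{val}(A_0\cup X)=0$ whenever $X$ is empty, which happens with probability at least $1-\sqrt p$. If $A_0=\emptyset$, then
$$\Pr(\mathrm{val}(X)>0)\le(pN)^{k+1}\le p^{\frac18\log_2(1/p)}.\qquad∎$$

More preprogramming cures this example. The next theorem gives a limit that no bounded amount of it can overcome.

**Theorem 4.2:** *For all $p\in(0,1)$, $\epsilon,\delta>0$, and $k$, there is a finite symmetric game in which, with probability at least $1-\delta$, a $p$-random set $X$ satisfies $\mathrm{val}(A_0\cup X)\le\varphi(p)+\epsilon$ for every $A_0$ with $|A_0|\le k$.*

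**Proof:** Let $p'=p+\epsilon/2$ and $r=\lceil2/\epsilon\rceil$. The actions form layers $1,\dots,2r$, and each layer is a disjoint union of *clouds*. A set is *thin* if it contains at most a fraction $p'$ of each cloud. For every thin subset $S$ of the layers before $t$, layer $t$ has one cloud $C_{t,S}$. We make these clouds so large that, with probability at least $1-\delta/2r$, every one of them satisfies $|X\cap C|+k\le p'|C|$. Then, with probability at least $1-\delta$, all the sets $W=A_0\cup X$ are thin.

Actions in the same layer get $1/2$ against each other. If $a$ is in layer $s<t$ and $b\in C_{t,S}$, let
$$u(a,b)=\begin{cases}1&\text{if }a\notin S,\\ \sqrt p&\text{if }a\in S\text{ and }t-s\ge r,\\ 0&\text{if }a\in S\text{ and }t-s<r.\end{cases}$$

Let $\sigma=1/(1+\sqrt p)$, so that $1-\sigma=\sqrt p\,\sigma$ and $\varphi(p)=p\sigma$. Against a thin $W$, the opponent picks each of the first $r$ layers with probability $\sigma/r$, and each of the others with probability $(1-\sigma)/r$. Having picked $t$, he plays uniformly in $C_{t,S}$, where $S$ is the part of $W$ before layer $t$.

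Consider $a\in W$. Its own layer contributes at most $1/r$ to its payoff. In a cloud of an earlier layer, it gets a positive payoff against at most a fraction $p'$ of the actions. If $a$ is in layer $s\le r$, then the earlier and later layers contribute at most
$$p'\frac{(s-1)\sigma}r+\sqrt p\,\frac{(r-s+1)(1-\sigma)}r\le p'\sigma.$$
If $a$ is in layer $r+s$, then the later layers contribute nothing, and the earlier ones at most
$$p'\Big(\sigma+\frac{(s-1)(1-\sigma)}r-\sqrt p\,\frac{s\sigma}r\Big)\le p'\sigma.$$
Hence $\mathrm{val}(W)\le p'\sigma+1/r\le\varphi(p)+\epsilon$. ∎

We now turn to races, starting with the simplest one.

**Example 4.3:** Let $\rho$ be uniform on $[0,1]$, and let the larger number win. The probability that $a_n$ is the largest of $a_1,\dots,a_n,b_1,\dots,b_{m(n)}$ is $1/(n+m(n))$. These events are independent, since they are records in an i.i.d. sequence. So $V_n=1$ infinitely often, even against a lead of $\ln n$. ∎

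In other games, a far smaller lead is decisive.

**Theorem 4.4:** *For every $\epsilon>0$, there are $(A^*,\rho,u)$ and a constant $C$ such that, if $m(n)\ge n\exp(C\sqrt{\ln\ln n})$ for all large $n$, then almost surely $V_n\le\epsilon$ for all large $n$.*

**Proof:** Fix an integer $q\ge\max(2,2/\epsilon)$. For $\ell\ge1$, let $k_\ell$ be the least of $1,2,4,\dots$ that is at least $2\sqrt{\log_2\ell}$. An action $(\ell,i,S)$ consists of a *level* $\ell$, a *label* $i\in\mathbb Z_{qk_\ell}$, and a set $S\subseteq\mathbb Z_{qk_\ell}$ of size $k_\ell$. It *covers* an action of level $\ell'\ge\ell$ with label $i'$ if $i'\bmod qk_\ell\in S$. Since $k_\ell$ divides $k_{\ell'}$, it covers a fraction $1/q$ of the labels of level $\ell'$.

Order the actions so that levels are nondecreasing. Of two distinct actions, the earlier wins if it covers the later, and otherwise loses. Give level $\ell$ probability $2^{-\ell}$, divided equally among its actions. There are at most $qk_\ell(eq)^{k_\ell}\le q^{4k_\ell}$ of them.

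For large $j$, put $\kappa=\lceil2\sqrt{\log_2j}\rceil$ and $\ell=j+1+\kappa$. The expected number of $a_1,\dots,a_{2^j}$ of level at least $\ell$ is $2^{-\kappa}$. So the probability that there are more than $k_\ell$ is at most $2^{-\kappa k_\ell}\le j^{-4}$.

For $n>2^{j-1}$, the opponent has made at least $2^{j-1}\exp(\frac C2\sqrt{\ln j})$ draws. Each action of level $\ell$ has probability $2^{-j}\exp(-O(\sqrt{\ln j}))$, where the constant depends only on $q$. If $C$ is large, the probability that these draws miss some action of level $\ell$ is at most $q^{4k_\ell}\exp(-e^{\sqrt{\ln j}})\le j^{-2}$.

By the Borel–Cantelli lemma, almost surely neither event occurs once $j$ is large. For $2^{j-1}<n\le2^j$, the opponent then chooses $S$ to cover all the DM's actions of level at least $\ell$, and plays $(\ell,i,S)$ with $i$ uniform. An action of hers gets a positive payoff only if it equals his or covers his. Each has probability at most $1/q$, so $V_n\le2/q$. ∎

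A constant lead is already enough to rule out near-optimal play.

**Theorem 4.5:** *For every $\epsilon>0$, there are $(A^*,\rho,u)$ and a constant $\Lambda$ such that, if $m(n)\ge\Lambda n$, then almost surely $V_n\le1/3+\epsilon$ for all large $n$.*

**Proof:** Fix an integer $q\ge\max(2,2/\epsilon)$, and put $\alpha=1/(8\ln(eq))$. We use levels $\ell\ge\ell_0$, for a large $\ell_0$. Let $k_\ell$ and $k'_\ell$ be the least powers of 2 that are at least $\alpha\ln\ell$ and $\ell^{1/4}$, respectively. The number of $k_\ell$-subsets of $\mathbb Z_{qk_\ell}$ is at most $(eq)^{k_\ell}\le\ell^{1/4}$. So we can list them all, with repetitions, as $T_{\ell,h}$ for $h\in\mathbb Z_{k'_\ell}$. Level $\ell$ has three kinds of action:

1. $(\ell,i)$, with $i\in\mathbb Z_{qk_\ell}$;
2. $(\ell,h,i)$, with an *index* $h\in\mathbb Z_{k'_\ell}$ and $i\in\mathbb Z_{qk'_\ell}$;
3. $(\ell,h,(S_g))$, with an index $h\in\mathbb Z_{k'_\ell}$ and a $k'_\ell$-subset $S_g$ of $\mathbb Z_{qk'_\ell}$ for each $g\in\mathbb Z_{k'_\ell}$.

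Let $\ell'\ge\ell$. An action of kind 2 or 3 with level $\ell$ and index $h$ *covers* $(\ell',i)$ if $i\bmod qk_\ell\in T_{\ell,h}$. One of kind 3 also covers $(\ell',h',i)$ if $i\bmod qk'_\ell\in S_g$, where $g=h'\bmod k'_\ell$. A *cloud* consists of the actions of kind 1 with a given level, or of kind 2 with a given level and index. An action covers at most a fraction $1/q$ of any cloud.

Two actions of the same kind and level tie. Any other pair can be written in exactly one way as $a,b$, of kinds $s\le t$, so that one of the following rules applies.

- If $s<t$ and the level of $a$ is at least that of $b$, then $b$ wins if it covers $a$, and otherwise loses.
- If the level of $a$ is lower than that of $b$, then $b$ wins if $(s,t)\in\{(1,1),(1,2),(2,3)\}$, and $a$ wins if $(s,t)\in\{(1,3),(2,2),(3,3)\}$.

Each action of level $\ell$ has probability $\gamma2^{-\ell}/q$ if it is of kind 1 or 2, where $\gamma\le1$ is a small constant, and $\ell2^{-\ell}$ if it is of kind 3. Level $\ell$ has $2^{O(\sqrt\ell)}$ actions, so the total is less than 1 when $\ell_0$ is large. The remaining probability goes to an action that loses to all others.

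We claim that almost surely the following hold for all large $j$.

(a) Among those of $a_1,\dots,a_{2^j}$ with level at least $j$, at most $k_j$ are of kind 1 and, for each $g$, at most $k'_j$ are of kind 2 with index congruent to $g$ modulo $k'_j$.

(b) The opponent's first $\Lambda2^{j-1}$ draws include at least half of each cloud of level $j$, and every action of kind 3 and level $j$.

For large $j$, summing over levels shows that the counts in (a) have means at most $9\gamma k_j$ and $9\gamma k'_j$. A binomial variable with mean $\mu$ reaches $k$ with probability at most $(e\mu/k)^k$. So (a) fails with probability at most $(9e\gamma)^{k_j}+k'_j(9e\gamma)^{k'_j}$, which is summable for small $\gamma$. For (b), more than half of a cloud of size $qk$ is missed with probability at most $2^{qk}e^{-\Lambda\gamma k/4}$. Some action of kind 3 is missed with probability at most $2^{O(\sqrt j)}e^{-\Lambda j/2}$. For a large integer $\Lambda$, these bounds are summable over all clouds and all $j$. The claim follows.

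Now let $2^{j-1}<n\le2^j$. The opponent mixes three strategies of level $j$ with equal weights. The first is uniform over the distinct actions of kind 1 that he has. The second is uniform over those that he has in a cloud of kind 2, chosen to cover all the DM's actions of kind 1 and level at least $j$. The third is an action of kind 3 covering all her actions of kinds 1 and 2 and level at least $j$.

Under the first rule, an action of the DM gets at most $2/q$ against any of the three. If its level differs from $j$, it beats exactly one of them under the second rule. If its level is $j$, it ties with one and the second rule does not apply. Thus $V_n\le1/3+2/q$. ∎

## 5 LEARNING TO COMPETE

We now show that the limits of Section 4 are attained. We start with finite games, which need not be symmetric. For $p=1$, the theorem says that one player can guarantee about $1/2$, as the minimax theorem does.

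**Theorem 5.1:** *There is an absolute constant $C$ with the following property. For every finite game, $p\in(0,1]$, and $\epsilon,\delta\in(0,1/2]$, there are a player $i$ and a set $A_0\subseteq A_i$ with $|A_0|\le C\epsilon^{-2}\ln(1/(p\epsilon\delta))$ such that a $p$-random set $X\subseteq A_i$ satisfies*
$$\Pr\big(\mathrm{val}(A_0\cup X)\ge(1-\epsilon)\varphi(p)\big)\ge1-\delta.$$

**Proof:** Put
$$v=(1-\epsilon)\varphi(p),\quad\lambda=\frac\epsilon{30},\quad\theta=(\lambda p\delta)^6,\quad L=1+\ln\frac2{\delta\theta},\quad k=\frac{2L}{\lambda^2}.$$
Since $L\le3\ln(1/\theta)\le3/\sqrt\theta$, we have $\theta L\le\lambda^2p^3$. Suppose, for a contradiction, that $\Pr(\mathrm{val}(A_0\cup X)<v)>\delta$ for both players and all $A_0$ with $|A_0|\le2k$. We will have each player use, as far as she can, the replies that would be made on her behalf if she were the fully aware one.

*Step 1: a fixed point.* View $\nu\in\Delta(A_1)\times\Delta(A_2)$ as a measure of total mass 2 on $A_1\cup A_2$. Let $h_a=\max(\nu_a-\theta,0)$ and $\eta_i=\sum_{a\in A_i}h_a$. Form $K_i\subseteq A_i$ by including each $a$ independently with probability $\min\{1,kh_a/(\eta_i+\theta)\}$. Let $W_i$ be the union of $K_i$ and an independent $p$-random subset of $A_i$. Draw $J_i$ from the reply to $W_i$, and let $F_i$ be the event that $\mathrm{val}(W_i)<v$.

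Since $E|K_i|\le k$, we have $|K_i|\le2k$ with probability at least $1/2$. Thus $\Pr(F_i)\ge\delta/2$. The distribution of $J_i$ given $F_i$ is therefore a continuous function of $\nu$. By Brouwer's theorem, we can choose $\nu$ so that, for both $i$, this distribution is the restriction of $\nu$ to $A_{3-i}$. From now on we ignore actions with $\nu_a=0$, and a *pair* $(a,b)$ always consists of actions of different players.

For $a\in A_i$, define
$$p_a=\Pr(a\in W_i)\ge p,\qquad Z_a=\frac{\nu_a}{p_a}\mathbf 1[a\in W_i],\qquad z_{ab}=E[Z_a\mid F_i,\ J_i=b].$$
Note that $z_{ab}\le\nu_a/p$, and that $\Pr(F_i,\ J_i=b)\ge\delta\nu_b/2$. On $F_i$, the reply holds every action in $W_i$ below $v$. So, for all weights $w_a\ge0$,
$$\sum_{(a,b)}w_az_{ab}\nu_b\,u(a,b)\ \le\ v\sum_i\sum_{a\in A_i}w_aE[Z_a\mid F_i].\tag1$$

*Step 2: the weights.* List all the actions in order of nonincreasing $\nu_a$, and write $a\prec b$ if $a$ comes first. Call $a$ *heavy* if $\nu_a>\theta$, and *light* otherwise. Let $H_i$ be the total mass of the heavy actions of player $i$. Let $\sigma=1/(1+\sqrt p)$, and let $P$ be the shortest initial segment that contains all heavy actions and has mass at least $2\sigma$. Set $w_a=p$ on $P$ and $w_a=1$ elsewhere. Then
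$$\sum_aw_a\nu_a\le2-2(1-p)\sigma=2\sqrt p.$$

We apply Lemma 2.1 separately to heavy and light actions, always with coefficients $c_a\le\nu_a$. For light $a$, we have $\nu_a/p_a\le\theta/p$. For heavy $a\in A_i$ with $p_a<1$, we have $\nu_a/p_a\le2H_i/k+2\theta/p$. This is clear if $\nu_a\le2\theta$; otherwise $h_a\ge\nu_a/2$, so $\nu_a/p_a\le2(\eta_i+\theta)/k$. Hence, if $\Pr(G)\ge\delta\theta/2$, the last term in Lemma 2.1 is at most
$$\lambda p^2\ \text{ for light actions},\qquad\lambda H_i+2\lambda p^2\ \text{ for heavy actions of player }i.\tag2$$
Take $G=F_i$. As heavy actions have weight $p$, the right side of (1) is at most
$$v\big((1+2\lambda)2\sqrt p+6\lambda p^2\big)\le(1+5\lambda)\,2\sqrt p\,v.\tag3$$

*Step 3: pairs with no tailoring.* On the left side of (1), first consider pairs where both actions are heavy. For each heavy $b$, apply Lemma 2.1 and (2) with $c_a=\nu_au(a,b)$ and $G=F_i\cap\{J_i=b\}$. Since $u(a,b)+u(b,a)=1$, these pairs contribute at least
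$$(1-3\lambda)pH_1H_2-4\lambda p^2.\tag4$$

In every other pair, the later action is light. Let $\mathcal P$ be the set of pairs $(a,b)$ with $a\prec b$ and $b$ light. The remaining terms of (1) come from $\mathcal P$ and from the reverses of its pairs.

To bound the reversed pairs, fix $b$ and sum over light $a\succ b$. With $x=\min(\nu_b,\theta)$, we can take $\beta=x/p$, and $G=F_i\cap\{J_i=b\}$ has probability at least $\delta x/2$. The function $x(1+\ln(2/(\delta x)))$ is increasing on $(0,1]$. So the last term in Lemma 2.1 is at most $\theta L/(p\lambda)\le\lambda p^2$, however small $\nu_b$ is. After interchanging the names $a$ and $b$, we see that the reversed pairs contribute at least
$$(1-\lambda)\sum_{\mathcal P}w_b\nu_a\nu_b\,(1-u(a,b))-2\lambda p^2.$$
Now use $\nu_a\ge pz_{ab}$, and add the terms of (1) from $\mathcal P$ itself. Since $w_au+pw_b(1-u)\ge\min(w_a,pw_b)$ for $u\in[0,1]$, the total is at least
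$$(1-\lambda)\sum_{\mathcal P}\min(w_a,pw_b)\,z_{ab}\nu_b-2\lambda p^2.\tag5$$

*Step 4: removing the conditioning.* The payoffs no longer appear in (5). We claim that
$$\sum_{\mathcal P}\min(w_a,pw_b)\,z_{ab}\nu_b\ge(1-2\lambda)\sum_{\mathcal P}\min(w_a,pw_b)\,\nu_a\nu_b-12\lambda p^2.\tag6$$
Divide the light actions $b$ into at most four sets $B$, according to their owner and their weight $\omega$. It suffices to prove (6) for each $B$, with error $3\lambda p^2$. If $\nu(B)<\theta$, the right side is negative.

Otherwise, say $B\subseteq A_{3-i}$, and let $G=F_i\cap\{J_i\in B\}$. The left side is
$$\nu(B)\,E\Big[\sum_{a\in A_i,\ a\prec J_i}\min(w_a,p\omega)Z_a\ \Big|\ G\Big].$$
All heavy actions precede $J_i$ and have the same coefficient $p\omega$. By (2), their $Z_a$'s have conditional expected sum at least $(1-2\lambda)H_i-2\lambda p^2$. For the light actions, apply Lemma 2.1 in the order $\prec$, taking $\tau$ to be the number of them that precede $J_i$. This loses a factor $1-\lambda$ and an additive $\lambda p^2$, which proves (6).

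*Step 5: the calculation.* By (4), (5), and (6), the left side of (1) is at least $(1-3\lambda)Q-18\lambda p^2$, where
$$Q=pH_1H_2+\sum_{\mathcal P}\min(w_a,pw_b)\,\nu_a\nu_b.$$
In $Q$, every unordered pair has coefficient $p$, except that pairs inside $P$ with a light member have coefficient $p^2$. If $P$ has no light action, then $Q=p\ge2\sqrt p\,\varphi(p)$. Otherwise $\nu(P)\le2\sigma+\theta$, so $\nu(P\cap A_1)\nu(P\cap A_2)\le(\sigma+\theta/2)^2$, and
$$Q\ge p\big(1-(1-p)\sigma^2\big)-2\theta=2\sqrt p\,\varphi(p)-2\theta.$$
Since $\theta\le\lambda p^2$ and $p^2\le2\sqrt p\,\varphi(p)$, the left side of (1) is at least $(1-23\lambda)2\sqrt p\,\varphi(p)$. Comparing with (3) gives $v\ge(1-28\lambda)\varphi(p)>v$, a contradiction. ∎

Choosing $A_0$ requires knowledge of the game, and is the job of the DM's designer. The DM herself needs to know none of $A$, $u$, and $d$. She can use the following algorithm.

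> Set $W:=A_0$, and start a no-regret algorithm on $W$.
> **For** rounds $t=1,2,\dots$:
> &emsp;**if** $t$ is a perfect square or $W=\emptyset$, **then** play $a_0$, and add any discoveries to $W$;
> &emsp;**else** play one round of the no-regret algorithm;
> &emsp;**if** $W$ has changed, **then** restart the no-regret algorithm on $W$.

**Corollary 5.2:** *Consider games with unawareness in which each action is eventually discoverable with probability $p\in(0,1)$.*

*(a) With $O(\epsilon^{-2}\log(1/(p\epsilon\delta)))$ suitable preprogrammed actions, the algorithm has long-run average payoff at least $(1-\epsilon)\varphi(p)$ with probability at least $1-\delta$, against every opponent.*

*(b) No algorithm can replace $\varphi(p)$ by a larger number, if the number of preprogrammed actions is bounded independently of the game.*

*(c) With no preprogrammed actions, the infimum of $E[\mathrm{val}(X)]$ over all symmetric games is $\exp(-\Theta(\log^2(1/p)))$ as $p\to0$.*

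**Proof:** In a symmetric game, the set given by Theorem 5.1 serves either player. The algorithm reaches $W=A_0\cup X$ after finitely many rounds. If this set is nonempty, it explores in a vanishing fraction of the rounds. So it earns at least $\mathrm{val}(A_0\cup X)$, which gives (a). Part (b) follows from Theorem 4.2, using a no-regret opponent.

For (c), the upper bound is Example 4.1. For the lower bound, take $A_0$ from Theorem 5.1 with $\epsilon=\delta=1/2$. Given that $X\supseteq A_0$, the set $X$ has the distribution of $A_0\cup X$. Hence $E[\mathrm{val}(X)]\ge p^{|A_0|}\varphi(p)/4$. ∎

In a race the DM has one more resource. The actions on which the opponent will rely later come from the same distribution as hers, so she already has a few of them. The next lemma makes use of this. We treat different entries of a list as different actions, even if they are copies of the same one.

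**Lemma 5.3:** *For every $\epsilon\in(0,1/3)$, there are constants $R$ and $C$ with the following property. Let $S_1,\dots,S_{R+1}$ be nonempty lists of actions of a symmetric game, of total length at most $N$, where $N\ge100$, and let $p\in(0,1]$. Put $U_\ell=S_{\ell+2}\cup\dots\cup S_{R+1}$. Then there are $\ell\le R$ and $K\subseteq U_\ell$ with $|K|\le C(\ln(2/p)+\ln\ln\ln N)$ such that, with probability at least $1/2$, a $p$-random set $X\subseteq U_\ell$ satisfies*
$$\mathrm{val}(S_1\cup\dots\cup S_\ell\cup K\cup X,\ S_{\ell+1})\ge1/3-\epsilon.$$

**Proof:** Put $v=1/3-\epsilon$, $\lambda=\epsilon/5$, $R=\lceil1/\lambda\rceil^3+1$, and
$$N_3=N,\qquad N_2=\frac{3+\ln N_3}{p\lambda^2},\qquad N_1=\frac{3+\ln N_2}{p\lambda^2},\qquad k=\frac{3+\ln N_1}{\lambda^2}.$$
For fixed $\epsilon$, we have $2Rk=O(\ln(2/p)+\ln\ln\ln N)$. Suppose that the conclusion fails for every $\ell$ and every $K$ with $|K|\le2Rk$.

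We define distributions $\nu^\ell\in\Delta(S_{\ell+1})$ in the order $\ell=R,R-1,\dots,1$, and write $\nu_a$ for $\nu^\ell_a$ when $a\in S_{\ell+1}$. At stage $\ell$, the masses on $U_\ell$ are already defined. Form $K$ by including each $a\in U_\ell$ independently with probability $\min(1,k\nu_a)$, and let $W_\ell=K\cup X$. Draw $J_\ell$ from the reply in $S_{\ell+1}$ to $S_1\cup\dots\cup S_\ell\cup W_\ell$, and let $F_\ell$ be the event that the guarantee of this set against $S_{\ell+1}$ is below $v$. Since $E|K|\le Rk$, we have $\Pr(F_\ell)\ge1/4$. Let $\nu^\ell$ be the distribution of $J_\ell$ given $F_\ell$. It is an average of replies, so
$$u(b,\nu^\ell)\le v\quad\text{for all }b\in S_1\cup\dots\cup S_\ell.\tag7$$

Put an entry $a$ in *class* 1 if $\nu_a\ge1/N_1$. Otherwise put it in class 2 if $\nu_a\ge1/N_2$, and in class 3 if not. Each list has at most $N_t$ entries of class $t$. By the pigeonhole principle, there are $\ell<\ell'$ such that the class masses $x_t$ of $\nu^\ell$ and $x'_t$ of $\nu^{\ell'}$ satisfy $|x_t-x'_t|\le\lambda$ for all $t$.

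Let $\mathcal P$ consist of the pairs $(a,b)\in S_{\ell'+1}\times S_{\ell+1}$ in which the class of $a$ is at least that of $b$. Then
$$\sum_{\mathcal P}\nu_a\nu_b=\sum_{s\le t}x_sx'_t\ge\frac{1+x_1^2+x_2^2+x_3^2}2-3\lambda\ge\frac23-3\lambda.\tag8$$
By (7) at stage $\ell'$,
$$\sum_{\mathcal P}\nu_a\nu_b\,u(b,a)\le v.\tag9$$

To bound the complementary payoffs, we use stage $\ell$. For $a\in S_{\ell'+1}\subseteq U_\ell$, let $p_a=\Pr(a\in W_\ell)$ and $Z_a=\nu_a\mathbf 1[a\in W_\ell]/p_a$. Unless $p_a=1$, an entry of class at least $t$ has $\nu_a/p_a\le\beta_t$, where $\beta_1=1/k$, $\beta_2=1/(pN_1)$, and $\beta_3=1/(pN_2)$. In each case $\beta_t(3+\ln N_t)=\lambda^2$. By the definition of $F_\ell$ and Lemma 2.1,
$$E\Big[\sum_aZ_au(a,J_\ell)\ \Big|\ F_\ell\Big]\le v\,E\Big[\sum_aZ_a\ \Big|\ F_\ell\Big]\le v(1+2\lambda)\le v+\lambda.$$

For each $b$ of class $t$ with $\nu_b>0$, apply Lemma 2.1 to the entries $a$ of class at least $t$, with $c_a=\nu_au(a,b)$ and $G=F_\ell\cap\{J_\ell=b\}$. By concavity of the logarithm, the sum of $\nu_b\ln(1/\nu_b)$ over class $t$ is at most $\ln N_t+1/e$. So the last terms of the lemma, weighted by $\nu_b$, total at most $\beta_t(3+\ln N_t)/\lambda=\lambda$ for each class. The left side of the last display is therefore at least $(1-\lambda)\sum_{\mathcal P}\nu_a\nu_bu(a,b)-3\lambda$. It follows that
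$$\sum_{\mathcal P}\nu_a\nu_b\,u(a,b)\le v+5\lambda.\tag{10}$$
Adding (9) and (10) and comparing with (8) gives $v\ge1/3-4\lambda>v$, a contradiction. ∎

Nobody supplies the set $K$ in a race. But it is so small that the DM will draw it by chance infinitely often.

**Theorem 5.4:** *For every $\epsilon>0$, there is $c>0$ such that, in every race with $m(n)\le n\exp(c\sqrt{\ln\ln n})$ for all large $n$, almost surely $V_n\ge1/3-\epsilon$ for infinitely many $n$.*

**Proof:** Assume that $\epsilon<1/3$, put $v=1/3-\epsilon$, and take $R$ and $C$ from Lemma 5.3. Choose $c>0$ with $12CR^2c^2\le1/2$. Throughout, $j$ is a sufficiently large integer. Set
$$\Lambda=\big\lceil4e^{2c\sqrt{\ln j}}\big\rceil,\qquad s_\ell=2^{j^2}\Lambda^{\ell-1},\qquad N=2s_{R+1},\qquad p=\frac1{2\Lambda^R}.$$
Then $\ln(2/p)\le3Rc\sqrt{\ln j}$ and $\ln\ln\ln N=O(\ln\ln j)$. So the set $K$ of Lemma 5.3 has size at most $4CRc\sqrt{\ln j}$. A $p$-random set contains it with probability at least $\exp(-12CR^2c^2\ln j)\ge j^{-1/2}$.

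Let $S_1,\dots,S_{R+1}$ be lists of $s_1,\dots,s_{R+1}$ independent draws from $\rho$. Apply Lemma 5.3 to each realization, and average. For some $\ell\le R$, we get
$$\Pr\big(\mathrm{val}(S_1\cup\dots\cup S_\ell\cup X,\ S_{\ell+1})\ge v\big)\ge\frac1{2R\sqrt j},$$
where $X\subseteq U_\ell$ is $p$-random. Given the positions in $X$, all the entries involved are independent draws from $\rho$. The first $\ell$ lists have total length at most $2s_\ell$. Also, $|X|$ has mean and variance at most $pN=s_1$, so $\Pr(|X|>2s_\ell)\le1/s_1$.

Put $n_j=4s_\ell$ and $m_j=\Lambda s_\ell$, and let $G_j$ be the event that $V(n_j,m_j)\ge v$. Extra actions cannot hurt the DM, so
$$q_j:=\Pr(G_j)\ge\frac1{2R\sqrt j}-2^{-j^2}\ge\frac1j.$$
Both $n_j$ and $m_j$ lie between $2^{j^2}$ and $2^{j^2+j}$. In particular $\ln\ln n_j\le4\ln j$, so $m(n_j)\le m_j$. Thus $G_j$ implies that $V_{n_j}\ge v$.

It remains to deal with the dependence among the events $G_j$. Let $\mathcal F_j$ be generated by the pairs $(a_t,b_t)$ with $t\le2^{j^2+j}$, so that $G_j\in\mathcal F_j$. Cut the first $2^{j^2}$ pairs into $2^j$ consecutive blocks of equal length. The first block generates $\mathcal F_{j-1}$.

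The blocks are independent, so the centered conditional probabilities of $G_j$ given the individual blocks are projections onto mutually orthogonal subspaces. Their variances therefore sum to at most $\mathrm{Var}(\mathbf 1_{G_j})\le q_j$. These variances are equal, since $G_j$ is unchanged by permuting the blocks. By Chebyshev's inequality,
$$\Pr\big(\Pr(G_j\mid\mathcal F_{j-1})<q_j/2\big)\le\frac4{2^jq_j}\le\frac{4j}{2^j}.$$
This is summable, so almost surely $\sum_j\Pr(G_j\mid\mathcal F_{j-1})=\infty$. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many $G_j$ occur. ∎

Combining this with Theorems 4.4 and 4.5 gives the promised characterization.

**Corollary 5.5:** *If the logarithm of the lead is $o(\sqrt{\ln\ln n})$, and in particular if the lead is constant, then $\limsup_nV_n\ge1/3$ almost surely in every race. No larger number works for all constant leads. If the logarithm of the lead is $\omega(\sqrt{\ln\ln n})$, then for every $\epsilon>0$ there is a race with that lead in which $\limsup_nV_n\le\epsilon$ almost surely.*

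## 6 CONCLUSION

A DM who cannot learn to play near-optimally against an adversary still has guarantees that do not depend on the size or structure of the game. If she discovers a fraction $p$ of the actions of a symmetric game, the guarantee is $p/(1+\sqrt p)$, and her designer needs to supply $\Theta(\log(1/p))$ actions. If discovery never ends, an opponent who is faster by a constant factor cannot stop her guarantee from returning arbitrarily close to $1/3$ or above.

Our results concern repeated games. They apply to a game with many stages when each discovery is a complete strategy. They do not extend as they stand to discovery at individual states. For suppose that a coin selects one player to name a state, and that the other wins exactly if she has the hidden action at that state. With many states, a fully aware opponent almost always wins. It would be interesting to find the right dependence on the number of states.

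Three other questions remain. We have not determined the best constant in Corollary 5.5 for a particular small lead. Theorem 5.4 says that the DM recovers infinitely often, but does not determine for what share of the time. Finally, the set in Theorem 5.1 comes from a fixed-point argument, and we do not know how to find it much faster than by trying all small sets.
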